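\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
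\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{How much does pruning improve \\ a random Barron network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

Let $K$ be the unit ball of $\R^n,$ $n\geq2,$ and let $\delta^{(-\alpha)}(t)=t_+^{\alpha-1}/(\alpha-1)!$ for $\alpha\in\N.$ Thus $\alpha=1$ gives the Heaviside function and $\alpha=2$ the ReLU.

The Barron space $\B^\alpha$ consists of the Fourier transforms of those $\phi$ for which $(1+\abs{\cdot}^\alpha)\phi$ is integrable. On $K,$ each of its members is an infinitely wide shallow neural network
\begin{align}\label{eq:wide}
f(x)=\int_{\sphere^{n-1}\times[-1,1]}\delta^{(-\alpha)}(\ip{w}{x}-b)\,\mu(dw,db)
\end{align}
with a complex measure $\mu.$ The usual way of making such a network finite is to sample it. Write $\mu=\norm{\mu}\varphi\nu$ with $\nu$ a probability measure and $\abs{\varphi}=1,$ draw $m$ pairs $(w_j,b_j)$ independently from $\nu,$ and take $S=\{1,\ldots,m\}$ in
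\begin{align}\label{eq:fS}
f_S(x)=\frac{\norm{\mu}}{\abs{S}}\sum_{j\in S}\varphi(w_j,b_j)\,\delta^{(-\alpha)}(\ip{w_j}{x}-b_j).
\end{align}
This is the source of the dimension-independent rate $m^{-1/2}$ \cite{barron92,barron93}.

Schavemaker \cite{schavemaker} argues that this rate is less surprising than it looks, because Barron functions have
\begin{align*}
s=\frac{n-1}{2}+\alpha
\end{align*}
units of smoothness, most of them nonclassical. With that much smoothness one expects the rate $m^{-s/n}.$ For the random network \eqref{eq:fS} he obtains the uniform rate $\sqrt{\ln(m)/m}$ when $\alpha>1,$ and he points out that it does not quite match his count. Networks that attain $m^{-s/n}$ uniformly do exist \cite{siegel}, but their neurons are carefully designed. How far is the random network from being one of them?

We show that, for $n\geq2\alpha,$ deleting one percent of its neurons is enough. No new neuron is added, and the outer weights keep a common modulus. More precisely, we determine what any number $r$ of deletions is worth. Our main result (Theorem \ref{thm:main}) says that if $n\geq2\alpha$ and $\mu\neq0$ has a density, then
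\begin{align}\label{eq:law}
\E\min_{\abs{S}\geq m-r}\norm{f-f_S}_{L_\infty(K)}\asymp\frac{1}{\sqrt m}\Bigl(1+\frac{r^2}{m}\Bigr)^{-\frac{2\alpha-1}{2n}}\qquad(0\leq r\leq m/2).
\end{align}
So the order of the error is unaffected by $\sqrt m$ deletions, then falls as a power of $r,$ and is exactly $m^{-s/n}$ when $r$ is a fixed fraction of $m.$ There are no logarithmic factors. The upper bound holds for every $\mu,$ with constant $C_{n,\alpha}\norm{\mu}.$ The lower bound holds for each individual $\mu$ with a density, with a constant depending on $\mu.$ In particular \eqref{eq:law} applies to all the random networks of \cite{schavemaker} with $n\geq2\alpha,$ including the case $\alpha=1$ left untreated there. The set $S$ is chosen with knowledge of $f$ and of the whole sample.

The upper bound is an instance of a principle that has nothing to do with neurons. Let $D$ be a bounded dictionary in, say, a separable Banach space, and let $0<\gamma<1/2.$ Suppose that for every $m,$ every convex combination of elements of $D$ can somehow be approximated within $O(m^{\gamma-1})$ using only $m$ of its terms. Then an i.i.d.\ sample of size $m$ from any law on $D$ attains the same rate once a fixed, arbitrarily small fraction of it has been deleted (Proposition \ref{prop:necessary} and Corollary \ref{cor:prune}). For example, on a countable class of sets of VC dimension $d\geq2,$ deleting one percent of the sample improves the Vapnik--Chervonenkis rate $m^{-1/2}$ to $m^{-1/2-1/(2d)}$ (Corollary \ref{cor:vc}).

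In \S\,\ref{sec:other} we vary the law of the neurons. For $n\geq2\alpha,$ one network drawn from a fixed law $\nu$ contains, with high probability, subnetworks of accuracy $O(m^{-s/n})$ for all real $\mu$ with $\abs{\mu}\leq\nu$ at once. For all $n\geq2$ and all $\alpha,$ the rate $m^{-s/n}$ is attained if we add $m$ uniformly random neurons to the $m$ drawn from $\nu$ and refit the outer weights.

Three lines of earlier work are close to ours. The first concerns designed networks. The rate $m^{-s/n}$ in $L_2$ is due to Makovoz \cite{makovoz} for $\alpha=1$ and to Siegel and Xu \cite{siegelxu} in general. The latter also show that the exponent cannot be improved on the class $\norm{\mu}\leq1$ by networks whose outer weights are bounded in $\ell_1.$ Uniform bounds were obtained by stratified sampling in \cite{klusowski} and, at the optimal rate, by discrepancy theory in \cite{matousek95,matousek96,msx,siegel}. The second line refits the outer weights of fixed or random neurons \cite{bach,lmx,hetian}; there the optimal rate is obtained in Hilbert norms, for square integrable densities. The third improves a random sample by small changes. Axis-parallel boxes are treated, up to logarithms, in \cite{dfgr}, and intervals, with points moved instead of deleted, in \cite{smirnov}. We compare in more detail in \S\,\ref{sec:discussion}.

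Notation is fixed in \S\,\ref{sec:conventions} and known tools are recalled in \S\,\ref{sec:prelims}. In \S\,\ref{sec:balanced} we introduce the dictionaries to which our method applies. Section \ref{sec:general} states and proves the general principle, and \S\,\ref{sec:main} treats neural networks. Three longer proofs are in the appendices.

\section{Conventions}\label{sec:conventions}

The following notation is in force everywhere.
\begin{itemize}
\item $[m]=\{1,\ldots,m\},$ $t_+=\max\{t,0\},$ and square brackets around a statement are Iverson brackets.
\item $\abs{a}$ is the Euclidean norm of a vector and $\abs{a}_1=\sum_i\abs{a_i}.$
\item $a\lesssim b$ means $a\leq Cb,$ and $a\asymp b$ means $a\lesssim b\lesssim a.$ Constants are absolute, except in \S\,\ref{sec:main} and Appendix \ref{app:test}, where they may depend on $n$ and $\alpha.$
\item $\eps=(\eps_i)$ is a vector of signs, independent and uniform when random.
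\item For $G\subset\R^m$ and a probability measure $\lambda$ on $[m],$ $\cov(G,L_q(\lambda),t)$ is the least number of sets of $L_q(\lambda)$-diameter at most $t$ that cover $G.$ We write $L_q(I)$ if $\lambda$ is uniform on $I\subset[m].$
\item $X$ is the dual of a separable real Banach space $E.$ Measurability and integrals of $X$-valued maps are meant in the weak$^*$ sense. Examples are $\ell_\infty,$ which contains every separable Banach space, the complex space $L_\infty(K)$ regarded as a real one, and its quotients by finite dimensional subspaces.
\item $\aco D$ is the weak$^*$ closed convex hull of $D\cup-D.$ It contains the integral of any bounded measurable $D$-valued map against a real measure of total variation at most 1.
\item When $0<\gamma<1/2$ we put $p=1/(1-\gamma)\in(1,2)$ and $c_\gamma=\gamma^{-4}(1-2\gamma)^{-2}.$
\item $\Z=\sphere^{n-1}\times[-1,1],$ with its natural measure $dz.$ For $z=(w,b)\in\R^{n+1}$ we let $\sigma_z(x)=\delta^{(-\alpha)}(\ip{w}{x}-b),$ where $\delta^{(-1)}(t)=[t>0].$
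\item $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are the norms of $L_2(K)$ and $L_\infty(K),$ and $s=(n-1)/2+\alpha.$
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

Apart from the facts collected here we use only textbook results, such as the minimax theorem and the Chernoff and Hoeffding bounds.

\subsection{Random signs and Gaussian vectors}

The first proposition combines Dudley's entropy bound \cite[\S\,2.2]{vdvw} with Talagrand's concentration inequality for convex Lipschitz functions \cite[Ch.\ 6]{blm}.
\begin{prop}\label{prop:signs}
Let $0\in F\subset\R^m$ be bounded and $U=\sup_{g\in F}\ip{\eps}{g}.$
\begin{enumerate}[(a)]
\item If $F$ has $L_2([m])$-diameter at most $d,$ then
\begin{align*}
(\E U^2)^{1/2}\lesssim\sqrt m\int_0^d\sqrt{\ln\cov(F,L_2([m]),t)}\,dt.
\end{align*}
\item If $\abs{g}\leq R$ on $F,$ then $\P\{U>\E U+t\}\leq\exp(-t^2/(8R^2))$ for $t>0.$
\end{enumerate}
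\end{prop}
The second is \v{S}id\'ak's lemma \cite{sidak} together with Gaussian concentration \cite[Ch.\ 5]{blm}.
\begin{prop}\label{prop:gauss}
Let $a$ be a standard Gaussian vector in a Euclidean space.
\begin{enumerate}[(a)]
\item $\P\{\abs{\ip{a}{v_i}}\leq t_i\text{ for all }i\}\geq\prod_i\P\{\abs{\ip{a}{v_i}}\leq t_i\}$ for finitely many $v_i,t_i.$
\item If $\Phi$ is $R$-Lipschitz, then $\P\{\Phi(a)\leq\E\Phi(a)-t\}\leq\exp(-t^2/(2R^2))$ for $t>0.$
\end{enumerate}
\end{prop}

\subsection{VC classes}

The VC dimension of a class of sets is the largest size of a set all of whose subsets are traces of the class. For affine functions $u_1,\ldots,u_M$ on $\R^n,$ the sets $\{i:u_i(x)>0\},$ $x\in\R^n,$ form a class of VC dimension at most $n.$ We use Haussler's packing bound \cite{haussler} in the following form.
\begin{prop}\label{prop:haussler}
Let $0<\beta\leq30.$ A class of subsets of $[M]$ of VC dimension at most $d\geq1,$ any two of which differ in more than $\beta M$ elements, has at most $(30/\beta)^d$ members.
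\end{prop}

\subsection{Barron functions as wide networks}

The next lemma is well known; cf.\ \cite{klusowski,schavemaker}. It shows that both bounds in \eqref{eq:law} apply to the Barron space.
\begin{lem}
On $K,$ every $f\in\B^\alpha$ has the form \eqref{eq:wide} with $\mu=h\,dz$ and $h\in L_1(\Z).$
\end{lem}
\begin{proof}
Write $f(x)=\int_{\sphere^{n-1}}\int_0^\infty e^{i\tau\ip{w}{x}}\phi(\tau w)\tau^{n-1}\,d\tau\,dw$ and apply Taylor's formula to $t\mapsto e^{i\tau t}$ at $t=-1.$ Up to a polynomial of degree less than $\alpha,$ this gives \eqref{eq:wide} with the integrable density $\int_0^\infty(i\tau)^\alpha e^{i\tau b}\phi(\tau w)\tau^{n-1}\,d\tau.$

Next, $\sigma_z+(-1)^{\alpha-1}\sigma_{-z}=(\ip{w}{\cdot}-b)^{\alpha-1}/(\alpha-1)!$ almost everywhere. These polynomials depend continuously on $z\in\Z$ and span all polynomials of degree less than $\alpha.$ Hence every such polynomial is an integral of them against an integrable density.
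\end{proof}

\section{Balanced dictionaries}\label{sec:balanced}

In this section we isolate the one property of a dictionary that we need, and draw its deterministic consequences.

\subsection{The definition}

\begin{defn}
Let $A>0$ and $\gamma<1/2.$ A set $D\subset X$ is \emph{$(A,\gamma)$-balanced} if for all $M\in\N$ and $v_1,\ldots,v_M\in D$ there is a nonzero $a\in\R^M$ with
\begin{align*}
\norm[\Big]{\sum_{i=1}^Ma_iv_i}\leq AM^{\gamma-1}\abs{a}_1.
\end{align*}
If this is required only for $M\leq m,$ we say that $D$ is $(A,\gamma)$-balanced \emph{up to $m.$}
\end{defn}
It suffices, for instance, that there always are signs with $\norm{\sum_i\eps_iv_i}\leq AM^\gamma.$ Taking $M=1$ shows that $\norm{v}\leq A$ on $D.$ The property passes to $D\cup-D$ and to images under linear contractions. For $\gamma\geq0,$ a union of $J$ such sets is $(JA,\gamma)$-balanced, because one of them contains at least $M/J$ of the $v_i.$

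The basic example is a weak form of Matou\v{s}ek's discrepancy theorem \cite{matousek95}. We include the usual chaining proof in order to keep track of $d.$
\begin{lem}\label{lem:vc}
If a class $\mathcal C$ of subsets of $[M]$ has VC dimension at most $d\geq1,$ there is a nonzero $a\in\R^M$ with $\abs{\sum_{i\in T}a_i}\lesssim\sqrt d\,M^{-1/2-1/(2d)}\abs{a}_1$ for all $T\in\mathcal C.$
\end{lem}
\begin{proof}
We may assume $M\geq2.$ Let $\beta_j=30\cdot4^{-j}(2/M)^{1/d}$ for $j\geq0,$ and let $\mathcal C_j$ be a maximal subclass whose members differ pairwise in more than $\beta_jM$ elements. Then $\abs{\mathcal C_j}\leq4^{jd}M/2$ by Proposition \ref{prop:haussler}, and we stop as soon as $\mathcal C_j=\mathcal C.$ For $j\geq1,$ give each $T\in\mathcal C_j$ a parent $T'\in\mathcal C_{j-1}$ differing from it in at most $\beta_{j-1}M$ elements.

Let $a$ be a standard Gaussian vector in the orthogonal complement of $\{\mathbf 1_T:T\in\mathcal C_0\},$ a space of dimension at least $M/2.$ By Proposition \ref{prop:gauss}(a), the inequalities
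\begin{align*}
\abs{\ip{a}{\mathbf 1_T-\mathbf 1_{T'}}}\leq4\sqrt{jd\beta_{j-1}M}\qquad(j\geq1,\ T\in\mathcal C_j)
\end{align*}
hold together with probability at least $\exp(-M\sum_{j\geq1}4^{jd}e^{-8jd})\geq e^{-M/100}.$ Summed along a chain of parents, they give $\abs{\ip{a}{\mathbf 1_T}}\lesssim\sqrt d\,M^{1/2-1/(2d)}$ for all $T\in\mathcal C.$

The variances of the $a_i$ are at most 1 and add up to at least $M/2,$ so $\E\abs{a}_1\geq0.39M.$ By Proposition \ref{prop:gauss}(b), $\P\{\abs{a}_1\leq M/10\}\leq e^{-M/25}.$ Hence some $a$ satisfies all the inequalities and has $\abs{a}_1>M/10.$
\end{proof}

\subsection{Entropy}

For the rest of \S\,\ref{sec:balanced} let $0<\gamma<1/2.$ To $v_1,\ldots,v_m\in X$ we attach the symmetric convex set
\begin{align*}
G(v)=\bigl\{(\ip{v_i}{\phi})_{i=1}^m:\phi\in E,\ \norm{\phi}\leq1\bigr\}\subset\R^m,
\end{align*}
so that $\norm{\sum_ia_iv_i}=\sup_{g\in G(v)}\ip{a}{g}.$
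\begin{lem}\label{lem:entropy}
Let $v_1,\ldots,v_m$ lie in a set that is $(A,\gamma)$-balanced up to $m.$ Then for every probability measure $\lambda$ on $[m],$ $2\leq q<\infty$ and $t>0,$
\begin{align*}
\ln\cov(G(v),L_q(\lambda),t)\leq(Cq^2A/t)^p.
\end{align*}
\end{lem}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}
The lemma is essentially known. Balancedness bounds the combinatorial dimension of $G(v)$ (cf.\ \cite{mendelson}), and Rudelson and Vershynin \cite{rv} showed that a power bound for this dimension gives the same bound for the entropy.

\subsection{Rounding}

Small entropy allows us to replace weights in $[0,1]$ by weights in $\{0,1\}.$ The proof is a partial colouring argument; the use of a random linear objective goes back to \cite{eldansingh}.
\begin{lem}\label{lem:round}
Let $G\subset\R^m$ be bounded, symmetric and convex, with $\ln\cov(G,L_2(I),t)\leq(B/t)^p$ for all nonempty $I\subset[m]$ and $t>0.$ Then for every $x\in[0,1]^m$ there is an $S\subset[m]$ with
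\begin{align*}
\sup_{g\in G}\ip{\mathbf 1_S-x}{g}\lesssim Bm^\gamma/\gamma.
\end{align*}
\end{lem}
\begin{proof}
We may take $G$ closed. Let $I=\{i:0<x_i<1\}$ have $M\geq1$ elements and put $t=40BM^{\gamma-1}.$ Cover $G$ by at most $e^{M/10}$ sets of $L_2(I)$-diameter at most $t/4,$ and choose a point in each.

Call $\eps\in\{-1,1\}^I$ bad if some $g\in G$ has $g_i=t\eps_i$ for more than $15M/16$ indices $i\in I.$ Let $g'$ be the chosen point of a set containing such a $g.$ Then $\abs{g_i-g_i'}\geq t$ for at most $M/16$ indices $i\in I,$ so $\eps_i=\sign g_i'$ for at least $7M/8$ of them. By Hoeffding's inequality a random $\eps$ is bad with probability at most $e^{M/10-9M/32}<1.$ Fix an $\eps$ that is not bad.

Let $(y,g)$ be a saddle point of $\sum_{i\in I}(t\eps_i-g_i)(y_i-x_i),$ maximized over the $y\in[0,1]^m$ that agree with $x$ off $I$ and minimized over $g\in G.$ As $y$ maximizes a linear function on a cube, $g_i=t\eps_i$ wherever $0<y_i<1.$ So $y$ has at most $15M/16$ fractional coordinates. The saddle value is nonnegative, since $x$ is a competitor of $y.$ Therefore
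\begin{align*}
\sup_{g'\in G}\ip{y-x}{g'}=\ip{y-x}{g}\leq tM=40BM^\gamma.
\end{align*}
Repeat with $y$ in place of $x$ until no fractional coordinate is left. The errors add up to at most $40Bm^\gamma\sum_{j\geq0}(15/16)^{j\gamma}.$
\end{proof}
In particular, balancedness passes to convex hulls; compare \cite{dntt} in finite dimensions.
\begin{cor}\label{cor:hull}
If $D$ is $(A,\gamma)$-balanced, then any $y_1,\ldots,y_M\in\aco D$ admit signs with $\norm{\sum_i\eps_iy_i}\lesssim AM^\gamma/\gamma.$
\end{cor}
\begin{proof}
The $M$-tuples that admit such signs form a weak$^*$ closed set. So we may assume that $y_i=\sum_j\lambda_i(j)v_j$ with finitely many $v_j\in D\cup-D$ and probability vectors $\lambda_i.$ The map $g\mapsto(\sum_j\lambda_i(j)g_j)_i$ takes $G(v)$ onto $G(y).$ By Jensen's inequality it is a contraction from $L_2(\abs{I}^{-1}\sum_{i\in I}\lambda_i)$ to $L_2(I).$ By Lemma \ref{lem:entropy} we may thus apply Lemma \ref{lem:round} to $G(y),$ with $B\lesssim A$ and $x=(\frac12,\ldots,\frac12).$
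\end{proof}

\subsection{Discussion}

Balancedness is not merely a convenient assumption. It follows from the existence of any way of selecting terms that achieves the rate $m^{\gamma-1}.$
\begin{prop}\label{prop:necessary}
Suppose that $\norm{v}\leq A$ on $D$ and that, for all $m\in\N,$ every convex combination of elements of $D$ is within $Am^{\gamma-1}$ of a linear combination of at most $m$ of its terms. Then $D$ is $(6A,\gamma)$-balanced.
\end{prop}
\begin{proof}
Let $M\geq2$ and approximate the average of $v_1,\ldots,v_M$ with $m=\lfloor M/2\rfloor\geq M/3$ terms. The difference is $\sum_ia_iv_i$ with $a_i=1/M$ for at least half of the indices. So $\abs{a}_1\geq1/2,$ while the norm is at most $3AM^{\gamma-1}.$
\end{proof}

\section{Random samples \& subset sums}\label{sec:general}

Let $(\Omega,\nu)$ be a probability space and $\xi:\Omega\to D\subset X$ a measurable map. Draw $\omega_1,\ldots,\omega_m$ independently from $\nu$ and put $\xi_j=\xi(\omega_j).$ In this section we prove that the subset sums of the $\xi_j$ come close to all weighted means of $\xi,$ provided that the means are shrunk a little.
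\begin{theorem}\label{thm:general}
Let $0<\gamma<1/2,$ let $D$ be $(A,\gamma)$-balanced up to $m,$ and let $0<\eta\leq1\leq u.$ With probability at least $1-e^{-u},$ for every measurable $h:\Omega\to[0,1]$ there is an $S\subset[m]$ such that
\begin{align*}
\norm[\Big]{(1-\eta)m\int h\xi\,d\nu-\sum_{j\in S}\xi_j}\lesssim\frac A\eta\bigl(c_\gamma(\eta^2m)^\gamma+u\bigr).
\end{align*}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:general}}

The key estimate concerns random signs with a negative drift. Suprema of this kind, with a quadratic drift, are known as offset Rademacher complexities \cite{lrs}. Ours is linear, and we exploit it by using entropy in $L_q$ for a large $q.$
\begin{lem}\label{lem:offset}
Let $0<\gamma<1/2$ and $q=2/\gamma.$ Let $F\subset[0,A]^m$ be nonempty, with $\tau F\subset F$ for $0\leq\tau\leq1$ and $\ln\cov(F,L_q([m]),t)\leq(B/t)^p$ for $t>0.$ For $\eta>0$ put $W_\eta=\sup_{g\in F}\sum_i(\eps_i-\eta)g_i.$ Then
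\begin{enumerate}[(a)]
\item $\E W_\eta\lesssim\gamma^{-2}(1-2\gamma)^{-2}B(\eta^2m)^\gamma/\eta;$
\item $\P\{W_\eta>y\}\leq\exp(-\eta y/(128A))$ whenever $y\geq4\E W_{\eta/2}.$
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:offset}.
\end{proof}

\fbox{Duality}

For $\phi$ in the unit ball of $E$ put $g_j(\phi)=\ip{\xi_j}{\phi}_+.$ By the minimax theorem, for every $h,$
\begin{align}
\min_{x\in[0,1]^m}\norm[\Big]{(1-\eta)m\int h\xi\,d\nu-\sum_jx_j\xi_j}
&=\sup_\phi\Bigl((1-\eta)m\int h\ip{\xi}{\phi}\,d\nu-\sum_jg_j(\phi)\Bigr)\notag\\
&\leq\sup_\phi\sum_j\bigl((1-\eta)\E g_j(\phi)-g_j(\phi)\bigr)=:V.\label{eq:V}
\end{align}
The quantity $V$ does not depend on $h,$ and it is measurable because $E$ is separable.

\fbox{Symmetrization}

Let $g_j'$ be defined from an independent copy of the sample. Then $V\leq\E(V'\mid\omega_1,\ldots,\omega_m),$ where
\begin{align*}
V'=\sup_\phi\sum_j\bigl((1-\eta)g_j'-g_j\bigr)=\sup_\phi\sum_j\bigl((1-\tfrac\eta2)(g_j'-g_j)-\tfrac\eta2(g_j'+g_j)\bigr).
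\end{align*}
Exchanging the $j$th points of the two samples reverses the sign of $g_j'-g_j$ and leaves $g_j'+g_j$ alone. So we may put a random sign $\eps_j$ in front of each difference without changing the law of $V'.$ The resulting supremum is at most the sum of two variables, each distributed like
\begin{align*}
W=\sup_\phi\sum_j(\eps_j-\tfrac\eta2)g_j(\phi)\geq0.
\end{align*}
By Jensen's inequality, $\E(V-2y)_+\leq2\E(W-y)_+$ for all $y.$

Given the sample, $W$ is the variable $W_{\eta/2}$ of Lemma \ref{lem:offset} for the set $F$ of positive parts of the vectors in $G(\xi_1,\ldots,\xi_m).$ Taking positive parts does not increase distances, so Lemma \ref{lem:entropy} allows $B\lesssim A/\gamma^2.$ Put $\ell=256A/\eta.$ Lemma \ref{lem:offset} provides a number $y_0\lesssim c_\gamma A(\eta^2m)^\gamma/\eta,$ independent of the sample, such that $\P\{W>y\}\leq e^{-y/\ell}$ for $y\geq y_0.$ With $y=y_0+u\ell$ we get
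\begin{align*}
\P\{V>2y+2\ell\}\leq\frac{\E(W-y)_+}{\ell}\leq e^{-y/\ell}\leq e^{-u}.
\end{align*}

\fbox{Rounding}

Suppose that $V\leq2y+2\ell.$ Given $h,$ let $x$ attain the minimum in \eqref{eq:V}. Lemma \ref{lem:entropy} with $q=2$ and Lemma \ref{lem:round} give an $S$ with $\norm{\sum_{j\in S}\xi_j-\sum_jx_j\xi_j}\lesssim Am^\gamma/\gamma.$ Since $m^\gamma\leq(\eta^2m)^\gamma/\eta,$ the theorem follows. \qed

\subsection{Pruning a sample}

Let $f=\int\xi\,d\nu.$ For $0\leq r\leq m/2$ put $\rho=\max\{r,\sqrt m\}$ and
\begin{align*}
e_{m,r}=\min_{S\subset[m],\ \abs{S}\geq m-r}\norm[\Big]{f-\frac1{\abs{S}}\sum_{j\in S}\xi_j}.
\end{align*}
\begin{cor}\label{cor:prune}
Let $0<\gamma<1/2$ and let $D$ be $(A,\gamma)$-balanced up to $m.$ For $u\geq1,$ with probability at least $1-e^{-u},$
\begin{align*}
e_{m,r}\lesssim\frac A\rho\bigl(c_\gamma(\rho^2/m)^\gamma+u\bigr).
\end{align*}
Consequently $\E e_{m,r}\lesssim c_\gamma A\,m^{-1/2}(1+r^2/m)^{\gamma-1/2}.$
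\end{cor}
\begin{proof}
To control $\abs{S}$ we add a constant coordinate. Give $X\oplus\R$ the norm $\norm{v}+\abs{t}.$ We claim that $D\times\{A\}$ is $(6A,\gamma)$-balanced up to $m.$ The case $M=1$ is clear. For $M\geq2,$ split the indices into two parts of size at least $M/3.$ Take balancing vectors $a',a''$ for the parts, each with $\ell_1$ norm equal to the size of its part. Choose $a=\tau'a'+\tau''a''$ with $\max\{\abs{\tau'},\abs{\tau''}\}=1$ and $\sum_ia_i=0.$ Then $\abs{a}_1\geq M/3$ and $\norm{\sum_ia_iv_i}\leq2AM^\gamma,$ as claimed.

Apply Theorem \ref{thm:general} to $(\xi,A)$ with $h=1$ and $\eta=\rho/(2m).$ With probability at least $1-e^{-u}$ we obtain an $S$ such that
\begin{align*}
\norm[\Big]{(m-\tfrac\rho2)f-\sum_{j\in S}\xi_j}+A\abs[\big]{m-\tfrac\rho2-\abs{S}}\leq\Delta:=\frac{CAm}{\rho}\bigl(c_\gamma(\rho^2/m)^\gamma+u\bigr),
\end{align*}
where $C\geq1.$ As $\norm{f}\leq A,$ it follows that $\norm{\sum_{j\in S}(\xi_j-f)}\leq\Delta$ and $m-\abs{S}\leq\rho/2+\Delta/A.$

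If $\abs{S}\geq m-r,$ then $e_{m,r}\leq2\Delta/m.$ Otherwise $\rho\leq2\Delta/A.$ Indeed, for $\rho=r$ this follows from $r<r/2+\Delta/A,$ and for $\rho=\sqrt m$ from $\Delta\geq Am/\rho.$ In that case $m-\abs{S}\leq2\Delta/A,$ so the whole sample satisfies $\norm{\sum_{j=1}^m(\xi_j-f)}\leq5\Delta$ and $e_{m,r}\leq5\Delta/m.$ Integrating the tail bound gives the expectation.
\end{proof}
\begin{rem}
If $D$ is $(A,0)$-balanced up to $m,$ we may take $\gamma=1/(4+\ln m)$ and obtain
\begin{align}\label{eq:endpoint}
\E e_{m,r}\lesssim A\ln^4(2m)/\rho.
\end{align}
This applies to every bounded dictionary, with $A$ the supremum of $\min_\eps\norm{\sum_i\eps_iv_i}$ over families of at most $m$ of its elements.
\end{rem}
\begin{cor}\label{cor:vc}
Let $\mathcal C$ be a countable class of measurable subsets of $\Omega$ of VC dimension at most $d,$ where $d\geq2.$ For $0\leq r\leq m/2,$
\begin{align*}
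\E\min_{\abs{S}\geq m-r}\,\sup_{T\in\mathcal C}\,\abs[\Big]{\nu(T)-\frac{\abs{\{j\in S:\omega_j\in T\}}}{\abs{S}}}\lesssim\frac{d^{5/2}}{\sqrt m}\Bigl(1+\frac{r^2}m\Bigr)^{-\frac1{2d}}.
\end{align*}
\end{cor}
\begin{proof}
Take $\xi(\omega)=([\omega\in T])_{T\in\mathcal C}$ in $\ell_\infty(\mathcal C).$ Lemma \ref{lem:vc} allows $A\lesssim\sqrt d$ and $\gamma=\frac12-\frac1{2d},$ and then $c_\gamma\lesssim d^2.$
\end{proof}

\section{Barron spaces \& pruned networks}\label{sec:main}

We return to neural networks, with $n\geq2$ and $\alpha\in\N.$ Let $\mu=\norm{\mu}\varphi\nu$ be a nonzero complex Borel measure on $\Z$ and let $z_1,\ldots,z_m$ be independent with law $\nu.$ Define $f$ by \eqref{eq:wide} and $f_S$ by \eqref{eq:fS}.

\subsection{Main result}

For $0\leq r\leq m/2$ let $\rho=\max\{r,\sqrt m\}$ as before, and put
\begin{align*}
R(m,r)=\frac1{\sqrt m}\Bigl(1+\frac{r^2}m\Bigr)^{-\frac{2\alpha-1}{2n}}\asymp\frac\rho m\Bigl(\frac{\rho^2}m\Bigr)^{-s/n}.
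\end{align*}
\begin{theorem}\label{thm:main}
Let $m\in\N$ and $0\leq r\leq m/2.$
\begin{enumerate}[(a)]
\item If $n\geq2\alpha,$ there is a $C=C(n,\alpha)$ such that for every $\mu$
\begin{align*}
\E\min_{\abs{S}\geq m-r}\norm{f-f_S}_\infty\leq C\norm{\mu}R(m,r).
\end{align*}
For $u\geq1$ the minimum exceeds $C\norm{\mu}(R(m,r)+u/\rho)$ with probability at most $e^{-u}.$ One can take $C(n,1)=O(n^{5/2}).$
\item If $\mu$ has a density with respect to $dz,$ there is a $c=c(n,\alpha,\mu)>0$ such that
\begin{align*}
\E\min_{\abs{S}\geq m-r}\norm{f-f_S}_2\geq cR(m,r).
\end{align*}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We normalize $\norm{\mu}=1$ and write $\xi_j=\varphi(z_j)\sigma_{z_j}$ and $k=\alpha-1.$

\fbox{Proof of the upper bound}

We work in $X=L_\infty(K).$ Let $\gamma_0=\frac12-\frac1{2n}$ and
\begin{align*}
\sfH=\aco\bigl\{x\mapsto\zeta x^\kappa[\ip{w}{x}>b]:\zeta\in\{1,i\},\ \deg x^\kappa\leq k,\ (w,b)\in\R^{n+1}\bigr\}.
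\end{align*}
For fixed $\zeta$ and a fixed monomial $x^\kappa,$ Lemma \ref{lem:vc} applies with $d=n.$ Taking the finite union and using Corollary \ref{cor:hull}, we find that $\sfH$ is $(A_0,\gamma_0)$-balanced, where $A_0=A_0(n,\alpha)$ and $A_0(n,1)=O(\sqrt n).$ Note that $\zeta\sfH\subset2\sfH$ whenever $\abs{\zeta}\leq1,$ and that $\sigma_z\in C\sfH$ for $z\in\Z.$
\begin{lem}\label{lem:taylor}
Let $k\geq1$ and let $y_1,\ldots,y_J\in\R^{n+1}$ be within distance $t$ of a point $z.$ If $c\in\C^J$ satisfies $\sum_jc_jP(y_j)=0$ for all polynomials $P$ of degree less than $k,$ then $\sum_jc_j\sigma_{y_j}\in Ct^k\abs{c}_1\sfH.$
\end{lem}
\begin{proof}
Put $\tilde x=(x,-1).$ By Taylor's formula at $z,$ the function $y\mapsto\sigma_y(x)$ is a polynomial of degree less than $k$ plus
\begin{align*}
\frac{\ip{y-z}{\tilde x}^k}{(k-1)!}\int_0^1(1-\tau)^{k-1}\bigl[\ip{z+\tau(y-z)}{\tilde x}>0\bigr]\,d\tau.
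\end{align*}
The polynomial cancels in the sum. As a function of $x,$ the remainder lies in $C\abs{y-z}^k\sfH.$
\end{proof}
We now cancel within small groups of nearby neurons, as in \cite{matousek96,siegel}.
\begin{lem}\label{lem:neurons}
The set $\{\zeta\sigma_z:z\in\Z,\ \abs{\zeta}=1\}$ is $(A,1-s/n)$-balanced, where $A=A(n,\alpha)$ and $A(n,1)=O(\sqrt n).$
\end{lem}
\begin{proof}
Observe that $1-s/n=\gamma_0-k/n.$ For $k=0$ the set lies in $2\sfH.$ Let $k\geq1,$ let $J$ be the dimension of the space of polynomials of degree less than $k$ on $\R^{n+1},$ and put $L=2J+1.$ Consider $v_i=\zeta_i\sigma_{y_i},$ $i\in[M].$ The set being bounded, we may assume that $M\geq2L.$

Partition $\Z$ into at most $M/(2L)$ cells of diameter $\lesssim M^{-1/n}.$ Within each cell, form as many disjoint groups of $L$ indices as possible. Fewer than $M/2$ indices are left over, so there are $M'\geq M/(2L)$ groups. For the $l$th group choose a real vector $c^l$ supported on it, with $\abs{c^l}_1=1$ and $\sum_ic_i^l\zeta_iP(y_i)=0$ whenever $\deg P<k.$ This is possible since there are only $2J$ real equations. By Lemma \ref{lem:taylor}, $\sum_ic_i^lv_i\in CM^{-k/n}\sfH.$ As $\sfH$ is balanced, there is a nonzero $a'\in\R^{M'}$ such that $a=\sum_la_l'c^l$ satisfies
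\begin{align*}
\norm[\Big]{\sum_ia_iv_i}_\infty\lesssim M^{-k/n}(M')^{\gamma_0-1}\abs{a'}_1\lesssim M^{-s/n}\abs{a}_1.\tag*{\qedhere}
\end{align*}
\end{proof}
The exponent $\gamma=1-s/n=\frac12-\frac{2\alpha-1}{2n}$ is positive exactly when $n\geq2\alpha.$ So part (a) follows from Lemma \ref{lem:neurons} and Corollary \ref{cor:prune}. For $\alpha=1$ we have $c_\gamma=O(n^2),$ which gives the stated constant.

\fbox{Proof of the lower bound}

We test the error against functionals, each of which mainly sees the neurons near one hyperplane. This is where the smoothness $s$ appears.
\begin{lem}\label{lem:test}
Let $0<b_0<1.$ There are $N_0,c_1,C_1>0,$ depending on $n,\alpha,b_0,$ with the following property. For every real $N\geq N_0$ there are a Borel partition of $\sphere^{n-1}\times[-b_0,b_0]$ into at most $C_1N^n$ cells $Q$ of measure at most $C_1N^{-n},$ and linear functionals $\ell_Q$ on $L_2(K),$ such that
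\begin{enumerate}[(a)]
\item $\sum_Q\abs{\ell_Q(g)}\leq C_1N^s\norm{g}_2$ for $g\in L_2(K);$
\item $\sum_Q\abs{\ell_Q(\sigma_z)}\leq C_1$ for $z\in\Z;$
\item $\abs{\ell_Q(\sigma_z)}\geq c_1$ for $z\in Q.$
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}
In the rest of this proof constants may also depend on $\mu.$ Choose $b_0$ with $\nu\{\abs{b}\leq b_0\}\geq0.95.$ Put $Y_{jQ}=\ell_Q(\xi_j-f).$ These variables are centred and independent for different $j,$ and $\sum_Q\abs{Y_{jQ}}\leq2C_1.$ By Lemma \ref{lem:test}(a),
\begin{align}\label{eq:test}
\norm{f-f_S}_2\geq\frac{\Sigma(S)}{C_1N^sm},\qquad\text{where }\Sigma(S)=\sum_Q\abs[\Big]{\sum_{j\in S}Y_{jQ}}.
\end{align}
Let $p_Q=\E\abs{\ell_Q(\xi_1)},$ so that $p_Q\geq c_1\nu(Q)$ and $\sum_Qp_Q\leq C_1.$ For a large $T,$ call $Q$ \emph{regular} if
\begin{align*}
\nu(Q)\geq N^{-n}/T\qquad\text{and}\qquad p_Q\leq TN^{-n}.
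\end{align*}
The cells violating the first condition have total $\nu$-mass at most $C_1/T.$ At most $C_1N^n/T$ cells violate the second, and their union has $dz$-measure at most $C_1^2/T.$ Since $\nu$ has a density, we can fix $T$ so that the regular cells carry $\nu$-mass at least $0.9$ for every $N\geq N_0.$ Each of them has mass at most $TN^{-n}/c_1,$ so there are $\gtrsim N^n$ of them. For regular $Q$ we have
\begin{align*}
c_1^2\nu(Q)-p_Q^2\leq\E\abs{Y_{1Q}}^2\leq C_1p_Q,
\end{align*}
and hence $\E\abs{Y_{1Q}}^2\asymp N^{-n}$ after enlarging $N_0.$

\emph{Few deletions.} Suppose that $N_0^n\leq N^n\leq m$ and that $Q$ is regular. Then $Y=\sum_{j=1}^mY_{jQ}$ has $\E\abs{Y}^2\asymp mN^{-n}\geq1$ and, its terms being bounded, $\E\abs{Y}^4\lesssim(mN^{-n})^2.$ H\"older's inequality gives $\E\abs{Y}\gtrsim\sqrt{mN^{-n}}.$ Deleting one index changes $\Sigma$ by at most $2C_1.$ Summing over the regular cells, we find a $c_2>0$ with
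\begin{align*}
\E\min_{\abs{S}\geq m-r}\Sigma(S)\geq c_2\sqrt{mN^n}-2C_1r.
\end{align*}
Take $N^n=C_2^2\rho^2/m,$ where $C_2^2\geq N_0^n$ and $c_2C_2\geq2C_1+1.$ This is allowed if $\rho\leq m/C_2.$ The right side is then at least $\rho,$ and \eqref{eq:test} gives the claim.

\emph{Many deletions.} If $\rho>m/C_2,$ then $R(m,r)\asymp m^{-s/n}.$ Take $N^n=C_3m$ with $C_3\geq\max\{N_0^n,40T/c_1\},$ so that $mp_Q\leq c_1/40$ for regular $Q.$ Call $i\in[m]$ \emph{isolated} if $z_i$ lies in a regular cell $Q$ and $\sum_{j\neq i}\abs{\ell_Q(\xi_j)}\leq c_1/4.$ By Markov's inequality each $i$ is isolated with probability at least $0.9^2>0.8.$ By Lemma \ref{lem:test}(c), different isolated indices have different cells. If $i\in S$ is isolated, its cell satisfies
\begin{align*}
\abs[\Big]{\sum_{j\in S}Y_{jQ}}\geq c_1-\frac{c_1}4-mp_Q\geq\frac{c_1}2.
\end{align*}
At most $m/2$ indices are deleted, so $\E\min_{\abs{S}\geq m-r}\Sigma(S)\geq\frac{c_1}2(0.8m-0.5m).$ Again \eqref{eq:test} gives the claim. \qed

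\subsection{Other random neural networks}\label{sec:other}

We first let the law be independent of the approximand.
\begin{theorem}\label{thm:ticket}
Let $n\geq2\alpha.$ Draw $z_1,\ldots,z_m$ from any probability measure $\nu$ on $\Z,$ and uniform signs $\zeta_1,\ldots,\zeta_m,$ all independently. With probability at least $1-\exp(-m^{1-s/n}),$ for every measurable $h:\Z\to[-1,1]$ there is an $S\subset[m]$ with
\begin{align*}
\norm[\Big]{\int h(z)\sigma_z\,\nu(dz)-\frac4m\sum_{j\in S}\zeta_j\sigma_{z_j}}_\infty\lesssim m^{-s/n}.
\end{align*}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:neurons}, Theorem \ref{thm:general} applies to $\xi(z,\zeta)=\zeta\sigma_z$ with $\gamma=1-s/n,$ $\eta=1/2$ and $u=m^\gamma.$ The weight $(\zeta h(z))_+$ gives the mean $\frac12\int h(z)\sigma_z\,\nu(dz).$
\end{proof}
Some restriction on $\alpha$ is needed in Theorem \ref{thm:main}(a). Let $\sigma_z,\sigma_{z'}$ be linearly independent, and let $\mu$ have masses $1-1/m$ at $z$ and $1/m$ at $z',$ where $m\geq2.$ With probability at least $1/4$ the point $z'$ is never drawn, and then no choice of outer weights has error below $c/m.$ So (a) is false for $n<2\alpha-1,$ where $s/n>1.$ Uniformly random neurons remove this obstacle.
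\begin{theorem}\label{thm:refit}
Let $n\geq2$ and $\alpha\in\N$ be arbitrary. Draw $z_1,\ldots,z_m$ from $\nu=\abs{\mu}/\norm{\mu}$ and $z_{m+1},\ldots,z_{2m}$ uniformly from $\Z,$ all independently. Then
\begin{align*}
\E\min_{a\in\C^{2m}}\norm[\Big]{f-\sum_{j=1}^{2m}a_j\sigma_{z_j}}_\infty\lesssim\norm{\mu}\,m^{-s/n}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\norm{\mu}=1.$ The case $\alpha=1$ is contained in Theorem \ref{thm:main}, so let $k=\alpha-1\geq1.$ Let $Y$ be the complex span of the uniform neurons. We show that most neurons are small modulo $Y,$ and then prune in the quotient space.

In the half ball $\{y\in\R^n:\abs{y}<1,\ y_n>0\}$ choose points that are unisolvent for the polynomials of degree less than $k.$ Surround them by balls $B_1,\ldots,B_J$ inside the half ball. If these are small enough, any points $y_j\in B_j$ admit weights with $\abs{c}_1\lesssim1$ and $\sum_jc_jP(y_j)=P(0)$ for $\deg P<k.$

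For $z=(w,b)\in\Z$ choose, in a Borel manner, a linear isometry $O_z$ of $\R^n$ onto $w^\perp\times\R$ that sends the last basis vector to $(0,1)$ if $b\leq0$ and to $(0,-1)$ otherwise. For $0<t\leq1,$ the map $(w',b')\mapsto(w',b')/\abs{w'}$ takes $z+tO_zB_j$ into $\Z$ and has a uniformly Lipschitz inverse. So the image $B_j(z,t)$ has measure $\gtrsim t^n.$

Put $t_l=2^lm^{-1/n}.$ Let $l(z)$ be the least $l\geq0$ such that either $t_l>1$ or every $B_j(z,t_l)$ contains one of $z_{m+1},\ldots,z_{2m}.$ Then $\P\{l(z)=l\}\lesssim\exp(-c2^l),$ and
\begin{align}\label{eq:modY}
\sigma_z\in Y+Ct_{l(z)}^k\sfH.
\end{align}
Indeed, this is clear if $t_{l(z)}>1.$ Otherwise, since $\sigma_y$ is positively homogeneous in $y,$ each $z+t_{l(z)}O_zB_j$ contains a point $y$ with $\sigma_y\in Y.$ Lemma \ref{lem:taylor} applies to these points with the weights $c_j,$ together with $z$ and the weight $-1.$

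Condition on the uniform neurons. Let $\nu_l=\nu\{z:l(z)=l\}$ and write $f=\sum_l\nu_lf_l,$ where $f_l$ is the mean of $\varphi(z)\sigma_z$ given $l(z)=l.$ Suppose that $M_l$ of the points $z_1,\ldots,z_m$ have $l(z_j)=l.$ Given which ones they are, they are independent draws from the conditional law. By \eqref{eq:modY} we can apply Corollary \ref{cor:prune} to them in $L_\infty(K)/Y,$ with $A\lesssim t_l^k,$ exponent $\gamma_0$ and $r=M_l/2.$ The expected distance from $f_l$ to the span of all $2m$ neurons is therefore $\lesssim t_l^k(1+M_l)^{\gamma_0-1}.$ This is true for $M_l=0$ as well.

As $M_l$ is binomial, $\E(1+M_l)^{-1}\leq1/(m\nu_l).$ Two applications of Jensen's inequality now bound the expected error by a constant times
\begin{align*}
m^{\gamma_0-1}\sum_lt_l^k\,\E\nu_l^{\gamma_0}\lesssim m^{\gamma_0-1-k/n}\sum_l2^{lk}\exp(-c\gamma_02^l)\lesssim m^{-s/n}.\tag*{\qedhere}
\end{align*}
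\end{proof}
\begin{rem}
Let $\varrho:\R\to\R$ have bounded variation, like $\tanh$ and the logistic function. Writing $\varrho$ as an integral of steps shows that all neurons $\varrho(\ip{w}{\cdot}-b)$ lie in a fixed multiple of the set $\sfH$ for $\alpha=1.$ So Theorems \ref{thm:main}(a) and \ref{thm:ticket} hold for $\varrho,$ with the rates for $\alpha=1$ and constants depending also on $\varrho,$ for arbitrary laws on $\R^{n+1}.$
\end{rem}

\subsection{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} reconciles the two rates discussed in \cite{schavemaker}. Its lower bound suggests the following reading. If the set of neurons is cut into $N^n$ cells, the sample counts are off by about $\sqrt{mN^n}$ in total. So $r$ deletions can correct the sample down to the resolution given by $N^n=r^2/m.$ The remaining relative fluctuation $r/m$ is damped by the factor $N^{-s}.$ Without deletions only bounded $N$ matters and the smoothness is invisible. With $r\asymp m$ and $n\geq2\alpha,$ the exponent is smoothness over dimension for every $\mu$ with a density. We stress that the lower bound concerns the networks $f_S.$ A particular $f$ may be approximated much faster by other networks.

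Discrepancy theory usually produces a good set by repeatedly halving a much larger one \cite{matousek95,matousek96,siegel,kernelthinning}. Halving does not remove the error already present in a random starting sample. To reach accuracy $m^{-s/n}$ in this way one starts from about $m^{2s/n}$ random neurons and keeps a vanishing fraction of them. Corollary \ref{cor:prune} corrects the sampling error itself. The same kind of correction is achieved for boxes in \cite{dfgr}, by an online rule, which ours is not. In \cite{smirnov}, moving $r$ points of a sample on the line reduces the Kolmogorov distance to order $1/r.$ That corresponds to the endpoint \eqref{eq:endpoint}, without our logarithms.

Pruning the neurons of a random shallow network was related to random feature models in \cite{malach}. Theorem \ref{thm:ticket} gives such subnetworks an accuracy beyond the Monte Carlo rate. Combining local interpolation with sampling, as in Theorem \ref{thm:refit}, is a standard way of reducing variance. He and Tian \cite{hetian} use a deterministic skeleton and uniform samples to obtain $m^{-s/n}$ in $L_2$ for square integrable densities. Theorem \ref{thm:refit} covers all measures and the uniform norm, at the price of a law that depends on $\mu.$

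Several questions remain. For $n=2\alpha-1,$ Lemma \ref{lem:neurons} and \eqref{eq:endpoint} give \eqref{eq:law} only up to a factor $\ln^4(2m).$ We have not tracked the dependence of the constants on $n$ when $\alpha>1.$ Finally, our proof finds $S$ by solving $O(\ln(2m))$ convex problems that involve the whole sample, and we do not know whether an online rule attains \eqref{eq:law}.

\appendix

\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

We use the counting argument of \cite{abch} and random extraction of coordinates, in the spirit of \cite{mv,rv}.

Let $U\subset\{-8,\ldots,8\}^m.$ Given $I\subset[m]$ and levels $l\in\{-7,\ldots,7\}^I,$ say that $U$ \emph{shatters} $(I,l)$ if for every $\eps\in\{-1,1\}^I$ some $u\in U$ has $\eps_i(u_i-l_i)\geq1$ for all $i\in I.$
\begin{lem}\label{lem:count}
Let $0<\beta\leq1/2.$ Suppose that $\lambda\{i:\abs{u_i-u_i'}\geq2\}\geq\beta$ for all distinct $u,u'\in U,$ and that $\abs{I}\leq d$ whenever $U$ shatters $(I,l).$ Then $\ln\abs{U}\lesssim d\ln^2(1/\beta).$
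\end{lem}
\begin{proof}
Let $\kappa=\ln\abs{U};$ we may assume $\abs{U}\geq2.$ Draw $M=\lceil16\kappa/\beta\rceil\leq17\kappa/\beta$ coordinates independently from $\lambda.$ By Chernoff's bound, the probability that a given pair $u\neq u'$ differs by at least 2 in fewer than $\beta M/2$ of them is at most $e^{-2\kappa}.$ So for some draw no pair does, and we regard $U$ as a set of vectors with these $M$ coordinates. A shattered set cannot contain two copies of one coordinate, so it still has size at most $d.$

For nonempty $U'\subset U$ let $\Phi(U')$ count the pairs $(I,l)$ that it shatters, including the empty one. We show by induction that $\Phi(U')\geq\abs{U'}^\theta,$ where $\theta=1/\log_2(90/\beta).$ This is clear for singletons. Otherwise form at least $\abs{U'}/3$ disjoint pairs of elements of $U'.$ Averaging over the $M$ coordinates and the 15 levels, we find $i$ and $l_0$ such that both
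\begin{align*}
U_+=\{u\in U':u_i\geq l_0+1\}\quad\text{and}\quad U_-=\{u\in U':u_i\leq l_0-1\}
\end{align*}
have at least $\beta\abs{U'}/90$ elements. Every pair shattered by $U_+$ or $U_-$ is shattered by $U'.$ If both shatter $(I,l),$ then $i\notin I,$ and adding $i$ with level $l_0$ gives a pair shattered by $U'$ but by neither of $U_\pm.$ Hence
\begin{align*}
\Phi(U')\geq\Phi(U_+)+\Phi(U_-)\geq2(\beta\abs{U'}/90)^\theta=\abs{U'}^\theta.
\end{align*}
On the other hand, for $0<y\leq1,$
\begin{align*}
\Phi(U)\leq\sum_{j\leq d}\binom Mj15^j\leq y^{-d}e^{15yM}.
\end{align*}
With $y=\theta\kappa/(30M)\geq\theta\beta/510$ we get $\theta\kappa/2\leq d\ln(510/(\theta\beta)),$ and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $G=G(v),$ and put $t_j=2^jt$ and $\beta_j=4^{-q(j+1)}$ for $j\geq0.$ Call a set \emph{$j$-small} if any two of its elements satisfy $\lambda\{\abs{g-g'}>t_j\}\leq\beta_j.$ Since $G\subset[-A,A]^m,$ it is $j$-small once $t_j\geq2A.$ We claim that a $(j+1)$-small set $H\subset G$ splits into at most
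\begin{align}\label{eq:split}
\exp\bigl(Cq^2(j+1)^2(A/t_j)^p\bigr)
\end{align}
$j$-small sets. It suffices to bound by \eqref{eq:split} the size of any family in $H$ whose members satisfy $\lambda\{\abs{g-g'}>t_j/2\}>\beta_j/2$ pairwise. Indeed, we can then assign each element of $H$ to a member of a maximal such family for which this inequality fails.

Fix $g^0\in H.$ For $g$ in the family, clip the entries of $g-g^0$ to $[-2t_j,2t_j],$ multiply by $4/t_j$ and round down. This gives a set $U\subset\{-8,\ldots,8\}^m.$ Clipping changes each vector on a set of measure at most $\beta_{j+1}\leq\beta_j/16.$ So vectors coming from different members differ by at least 2 on a set of measure at least $\beta_j/4.$

Suppose that $U$ shatters $(I,l)$ with $I\neq\emptyset.$ Take a balancing vector $a$ for $(v_i)_{i\in I}$ and signs with $\eps_ia_i=\abs{a_i}.$ The members $g^+,g^-$ of the family that realize $\eps$ and $-\eps$ satisfy $\eps_i(g_i^+-g_i^-)\geq t_j/4$ on $I.$ Hence
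\begin{align*}
\tfrac14t_j\abs{a}_1\leq\sum_{i\in I}a_i(g_i^+-g_i^-)\leq2\norm[\Big]{\sum_{i\in I}a_iv_i}\leq2A\abs{I}^{\gamma-1}\abs{a}_1,
\end{align*}
that is, $\abs{I}\leq(8A/t_j)^p.$ Lemma \ref{lem:count} now gives \eqref{eq:split}.

Splitting successively down to $j=0,$ we partition $G$ into at most $\exp(Cq^2(A/t)^p)$ sets that are $j$-small for all $j\geq0.$ Two elements of such a set satisfy
\begin{align*}
\int\abs{g-g'}^q\,d\lambda\leq t^q+\sum_{j\geq0}t_{j+1}^q\beta_j\leq2t^q.
\end{align*}
Replacing $t$ by $t/2$ and recalling that $1<p<2$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:offset}}\label{app:offset}

\fbox{Proof of (a)}

We slice each $g\in F$ by height. A high slice with large support pays a large drift, and high slices with small support have small entropy.

Put $t_0=B(\eta^2m)^{-1/p},$ $t_j=2^jt_0$ and $\Lambda=\eta mt_0=B(\eta^2m)^\gamma/\eta.$ Coordinatewise, let
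\begin{align*}
g^{(0)}=\min\{g,t_0\},\qquad g^{(j)}=\min\{g,t_j\}-\min\{g,t_{j-1}\}\quad(j\geq1).
\end{align*}
Then $g=\sum_jg^{(j)},$ and $g_i^{(j)}\in[0,t_j]$ is a 1-Lipschitz function of $g_i.$ Let $\beta_j(g)$ be the fraction of coordinates at which $g^{(j)}\neq0.$ For $j\geq1$ these are the $i$ with $g_i>t_{j-1},$ so $m\sum_{j\geq1}t_j\beta_j(g)\leq4\abs{g}_1.$ Consequently
\begin{align}\label{eq:slices}
W_\eta\leq\sup_{g\in F}\ip{\eps}{g^{(0)}}+\sum_{j\geq1}\sup_{g\in F}\Bigl(\ip{\eps}{g^{(j)}}-\tfrac14\Lambda2^j\beta_j(g)\Bigr).
\end{align}
For $0\leq l\leq j$ let $F_{jl}=\{g^{(j)}:g\in F,\ \beta_j(g)\leq2^{-l}\},$ and let $U_{jl}$ be the supremum of $\ip{\eps}{\cdot}$ over $F_{jl}.$ This set contains 0 and has $L_2([m])$-diameter at most $2t_j2^{-l/2}.$ The difference of two of its elements is supported on a fraction at most $2^{1-l}$ of the coordinates. By H\"older's inequality, therefore,
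\begin{align*}
\ln\cov(F_{jl},L_2([m]),t)\leq\bigl(2^{(1-l)(1/2-1/q)}B/t\bigr)^p.
\end{align*}
Put $\kappa=1/(1-2\gamma)\geq1/(2-p).$ We apply Proposition \ref{prop:signs}(a), using $B^p=t_0^p\eta^2m,$ $p-1=p\gamma$ and $q=2/\gamma$:
\begin{align}\label{eq:Ujl}
\E U_{jl}^2\lesssim\kappa^2mB^pt_j^{2-p}\,2^{-l(1-p/q)}=\kappa^2\Lambda^2\,2^{j-l}\,2^{-p\gamma(j-l/2)}.
\end{align}
Now fix $j\geq1$ and $g\in F.$ If $\beta_j(g)\leq2^{-j},$ the expression in the $j$th supremum of \eqref{eq:slices} is at most $U_{jj}.$ Otherwise $2^{-l-1}<\beta_j(g)\leq2^{-l}$ for some $0\leq l<j,$ and the expression is at most
\begin{align*}
U_{jl}-\tfrac18\Lambda2^{j-l}\leq\frac{2U_{jl}^2}{\Lambda2^{j-l}}.
\end{align*}
The first term of \eqref{eq:slices} is $U_{00}.$ Taking expectations and using \eqref{eq:Ujl},
\begin{align*}
\E W_\eta\lesssim\kappa\Lambda\sum_{j\geq0}2^{-\gamma j/4}+\kappa^2\Lambda\sum_{j\geq1}j2^{-\gamma j/2}\lesssim\kappa^2\gamma^{-2}\Lambda.
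\end{align*}

\fbox{Proof of (b)}

We may assume $y>0.$ Let $U$ be the supremum of $\ip{\eps}{g}$ over those $g\in F$ with $\eta\abs{g}_1\leq y.$ If $U\leq y,$ then $W_\eta\leq y.$ Indeed, any other $g\in F$ can be scaled down within $F$ until $\eta\abs{g}_1=y,$ and so satisfies $\ip{\eps}{g}\leq\eta\abs{g}_1.$

Next, $U\leq W_{\eta/2}+y/2,$ whence $\E U\leq3y/4.$ The vectors defining $U$ have $\abs{g}^2\leq A\abs{g}_1\leq Ay/\eta.$ Proposition \ref{prop:signs}(b) with $t=y/4$ gives the claim. \qed

\section{Proof of Lemma \ref{lem:test}}\label{app:test}

The functionals are truncated ridgelets \cite{candes}; similar families are used for entropy bounds in \cite{siegelxu}. Constants may depend on $n,\alpha,b_0.$

Fix a smooth $\chi\geq0$ with compact support in the interior of $K$ that equals 1 on a ball around the origin of radius greater than $b_0.$ Fix a real $\psi\in C_c^\infty(-1,1)$ with $\psi^{(n+1)}(0)=1,$ and put $L=n+1+\alpha.$ For a small constant $\beta>0,$ take maximal $\beta/N$-separated subsets of $\sphere^{n-1}$ and of $[-b_0,b_0].$ The cells $Q$ are the products of their Voronoi cells, with ties broken in any Borel way. Their number and measure are as required. If $Q$ has centre $(\theta,c),$ let
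\begin{align*}
\tau(x)=N(\ip{\theta}{x}-c),\qquad\phi_Q=\chi\,\psi^{(L)}(\tau),\qquad\ell_Q(g)=N^\alpha\int_Kg\phi_Q\,dx.
\end{align*}
The function $\phi_Q$ is supported in the slab $K\cap\{\abs{\tau}<1\},$ whose volume is $\lesssim1/N.$

\fbox{Proof of (c)}

Let $z\in Q$ and substitute $x=(c+t/N)\theta+y$ with $y\perp\theta.$ By homogeneity,
\begin{align*}
\ell_Q(\sigma_z)=\int_{\theta^\perp}\int_{-1}^1\psi^{(L)}(t)\,\chi(x)\,\delta^{(-\alpha)}(t+e(x))\,dt\,dy,\qquad\abs{e}\leq2\beta\text{ on }K.
\end{align*}
Since $\delta^{(-\alpha)}$ is monotone, omitting $e$ changes its value by at most $\delta^{(-\alpha)}(t+2\beta)-\delta^{(-\alpha)}(t-2\beta),$ whose integral over $[-1,1]$ is $O(\beta).$ Moreover $\int\psi^{(L)}\delta^{(-\alpha)}\,dt=(-1)^\alpha\psi^{(n+1)}(0).$ Therefore
\begin{align*}
\ell_Q(\sigma_z)=(-1)^\alpha\int_{\theta^\perp}\chi(c\theta+y)\,dy+O(\beta+1/N).
\end{align*}
The integral is bounded below for $\abs{c}\leq b_0.$ We fix $\beta$ small and $N_0$ large, and (c) follows.

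\fbox{Proof of (b)}

Let $w$ be a unit vector and write $\theta=\ip{\theta}{w}w+\vartheta w',$ with $\vartheta\geq0$ and a unit vector $w'\perp w.$ Let $g$ be a locally bounded function of $\ip{w}{x}$ and $\chi_1\in\{\chi,\chi^2\}.$ Then
\begin{align}\label{eq:parts}
\int\psi^{(L)}(\tau)\,\chi_1g\,dx=(1+N\vartheta)^{-n-1}\int\psi^{(j)}(\tau)\,\tilde\chi g\,dx,
\end{align}
where $j\in\{\alpha,L\}$ and $\tilde\chi$ is smooth, is supported in the support of $\chi,$ and has uniformly bounded derivatives of each order. For $N\vartheta\leq1$ this is trivial with $j=L.$ For $N\vartheta>1,$ integrate by parts $n+1$ times in the direction $w',$ along which $g$ is constant.

Take $g=\sigma_z$ with $z=(w,b)\in\Z.$ The derivatives of $\tilde\chi\sigma_z$ up to order $\alpha-1$ are bounded. So $\alpha-1$ integrations by parts in the direction $\theta$ give $\abs{\ell_Q(\sigma_z)}\lesssim(1+N\vartheta)^{-n-1}.$ If the hyperplane $\ip{w}{x}=b$ misses the slab of $Q,$ we can integrate by parts once more and gain a factor $1/N.$

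On $K\cap\{\abs{\ip{w}{x}-b}\leq1/N\}$ the function $\ip{\theta}{x}$ varies by at most $2\vartheta+2/N.$ For fixed $\theta,$ this set therefore meets $\lesssim1+N\vartheta$ of the $\lesssim N$ slabs. Summing over $c$ and then over $\theta,$
\begin{align*}
\sum_Q\abs{\ell_Q(\sigma_z)}\lesssim\sum_\theta(1+N\vartheta)^{-n}\lesssim1,
\end{align*}
because $\lesssim(1+t)^{n-1}$ of the directions $\theta$ have $N\vartheta\leq t.$

\fbox{Proof of (a)}

Let $Q'$ have centre $(w,b).$ Formula \eqref{eq:parts} with $\chi_1=\chi^2$ and $g=\psi^{(L)}(N(\ip{w}{\cdot}-b))$ gives $\abs{\int\phi_Q\phi_{Q'}}\lesssim N^{-1}(1+N\vartheta)^{-n-1}.$ The integral vanishes unless the two slabs meet, so the same count yields $\sum_Q\abs{\int\phi_Q\phi_{Q'}}\lesssim1/N.$ Hence $\norm{\sum_Q\zeta_Q\phi_Q}_2^2\lesssim N^{n-1}$ whenever all $\abs{\zeta_Q}\leq1.$ Choosing the $\zeta_Q$ with $\zeta_Q\ell_Q(g)=\abs{\ell_Q(g)}$ and applying the Cauchy--Schwarz inequality, we obtain $\sum_Q\abs{\ell_Q(g)}\lesssim N^{\alpha+(n-1)/2}\norm{g}_2.$ \qed

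\end{document}
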